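# Robust Booking Limits versus Adaptive Policies: A Network-Independent Regret Bound under Interval Demand

Claude

*Autonomous unpublished manuscript*

When demand is only known to lie in intervals and requests may arrive in any order, nested booking limits minimize the maximum regret on a single leg. On a network, robust booking limits are optimized within a restricted class of controls, which leaves open how much better an unrestricted policy could do.

We bound this gap for divisible requests. The booking limits given by the randomized regret linear program of Perakis and Roels have at most $2\Gamma+1$ times the maximum regret of the best adaptive, randomized policy. Here $\Gamma$ is the worst ratio between the value of that program and the minimax regret when one itinerary is sold alone on a single leg. It does not depend on the size, topology, or capacities of the network, and it is finite whenever every itinerary has uncertain demand at two or more distinct fares. The factor is tight, up to an additive constant, among all controls that divide capacity among itineraries in advance.

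A constant factor is impossible without some condition on the fares. With one fare class per itinerary, even on hub-and-spoke networks, none is achieved by deterministic open-loop controls, nor, unless P = NP, by any deterministic polynomial-time policy.

## 1. Introduction

Robust revenue management (RM) replaces the demand forecast with an uncertainty set. Under the minimax regret criterion, a booking policy is judged by the largest amount of revenue it can lose relative to a seller who knows demand in advance. On a single leg with interval demand this problem is solved: fixed nested booking limits are optimal among all policies (Lan et al. 2008).

Perakis and Roels (2010) brought the criterion to networks. To obtain a scalable method, they made three simplifications. They restricted the seller to open-loop booking limits, they divided the capacity among products in advance, and they let the hindsight solution meet the capacity constraints only on average. The result is a small linear program (LP), whose value they call the *minimax randomized regret*. In their experiments the third simplification cost almost nothing. The first two are harder to assess, because an adaptive seller can move capacity between itineraries after every request.

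In this paper, we bound the cost of all three simplifications together. We assume interval demand, divisible requests, and an arbitrary order of arrivals. Let $\rho^*$ be the minimax regret over all non-anticipating policies, $\tilde\rho$ the value of the LP, and $\rho(\mathbf y)$ the maximum regret of its booking limits. Let $\Gamma$ be the largest ratio $\tilde\rho/\rho^*$ that occurs when one itinerary, with its own fare classes, is sold alone on a single leg of any capacity. Our main result (Theorem 1) is that, whenever $\Gamma$ is finite,

$$\rho^*\le\rho(\mathbf y)\le\tilde\rho\le(2\Gamma+1)\,\rho^* .$$

Thus an arbitrary network can do little more than double a gap that is already visible on one itinerary. We give an explicit bound on $\Gamma$ when every itinerary has uncertain demand at two or more distinct fares. If the itineraries have the four-class fare structures of Perakis and Roels' single-leg examples, up to scaling, the factor is below 12 on every network. We also show that, for every $G\ge 16/3$, there is an instance with $\Gamma\le G$ on which every advance division of capacity loses a factor of at least $2G-5$ (Theorem 2).

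We then drop the condition on fare classes. On hub-and-spoke networks whose fares lie within a ratio $R$, the worst-case ratio between the regret of the best deterministic open-loop control and $\rho^*$ lies between $R-1$ and $2R$. When $R$ is unrestricted, no deterministic polynomial-time policy achieves a constant ratio unless P = NP.

**Literature Review.** Ball and Queyranne (2009) analyzed single-leg booking under adversarial arrivals. Lan et al. (2008) added demand bounds and treated both the competitive ratio and the regret. Perakis and Roels (2010) obtained the single-leg regret solution independently, and studied the structure of robust policies on particular networks. Later exact results concern adjustable regret (Lan 2023), unreliable advice (Balseiro et al. 2023, Golrezaei et al. 2023), and nested resource classes (Ahmadi-Javid and Mohammadi 2026). In these later models, a sale uses a single resource. We know of no earlier guarantee relative to the adaptive minimax regret on general networks.

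Online packing algorithms do apply to networks (Buchbinder and Naor 2009), but they guarantee a fraction of the hindsight revenue. Such a guarantee says little about the minimax regret, which vanishes as the intervals shrink. The same is true of bounds on decision rules for worst-case cost (Bertsimas and Goyal 2012). For regret itself, Kasperski and Zieliński (2006) gave a factor-2 approximation for static problems with interval costs, and Poursoltani and Delage (2022) studied affine rules in two-stage problems.

In stochastic network RM, static allocations lose an amount of the order of the square root of the problem scale (see Cooper 2002), while suitable re-solving policies have bounded regret (Bumpensanti and Wang 2020, Vera and Banerjee 2021). Adaptivity can therefore reduce the expected regret by an unbounded factor. Theorem 1 shows that, for fixed $\Gamma$, it cannot do so for the maximum regret.

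Our lower bound stops a fixed arrival sequence at a random point. Nested sequences of this kind are standard in the single-leg papers above, and the coupling we use is the one that defines the extension of Lovász (1983). The new step is a fixed-point argument that chooses the sequence on a network.

**Outline.** Section 2 states the problem, and §3 defines the criterion and the controls. In §4, we prove the main bound and its tightness. Section 5 treats arbitrary fare structures, §6 evaluates the bound on examples, and §7 concludes.

**Notations.** Vectors and matrices are in bold, $\mathbf A_j$ is the $j$th column of $\mathbf A$, and a prime denotes transposition. Inequalities, minima, maxima, and positive parts of vectors are componentwise.

## 2. Problem Statement

A network has $K$ resources with capacities $\mathbf c\ge\mathbf 0$ and $N$ products. Product $j$ has fare $r_j>0$ and consumes $\mathbf A_j\ge \mathbf 0$. Its total demand $d_j$ lies in $[l_j,u_j]$, where $0\le l_j\le u_j<\infty$. We write $w_j=u_j-l_j$. We call the first $l_j$ units of demand *sure* and the others *uncertain*.

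The products are partitioned into *itineraries* $J_1,\dots,J_I$. The products of itinerary $i$, its *fare classes*, share one column $\mathbf A_{(i)}$. When we discuss a single itinerary, we number its classes $1,\dots,n$ so that $r_1\ge\dots\ge r_n$.

An *arrival sequence* is a finite list of requests, each for some quantity of one product. It is *admissible* if its totals $\mathbf d$ satisfy $\mathbf l\le\mathbf d\le\mathbf u$. A *policy* irrevocably accepts some part of each request, and its sales $\mathbf x$ must satisfy $\mathbf{Ax}\le\mathbf c$. It may randomize and may use the whole past, including refused requests. It does not know whether more requests will come.

The hindsight revenue is

$$H(\mathbf d)=\max\{\mathbf r'\mathbf z:\ \mathbf{Az}\le\mathbf c,\ \mathbf 0\le\mathbf z\le\mathbf d\}.$$

**Allocations.** Let $\mathcal S=\{\mathbf s\ge\mathbf 0:\sum_i s_i\mathbf A_{(i)}\le\mathbf c\}$ be the set of feasible allocations of seats to itineraries. Let $V_i(s,\mathbf d)$ be the hindsight revenue of itinerary $i$ with $s$ seats. Filling these seats in decreasing order of fare gives

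$$H(\mathbf d)=\max_{\mathbf s\in\mathcal S}\sum_i V_i(s_i,\mathbf d),\qquad V_i(s,\mathbf d)=\int_0^\infty\min\Big\{s,\sum_{j\in J_i:\,r_j>\tau}d_j\Big\}\,d\tau. \tag{1}$$

The integral shows that, for $m\ge s$, the difference $V_i(m,\mathbf d)-V_i(s,\mathbf d)$ is nondecreasing in $\mathbf d$.

## 3. Decision-Theoretic Framework

**Decision Criterion.** The maximum regret $\rho(\pi)$ of a policy $\pi$ is the supremum of $H(\mathbf d)-E[\mathbf r'\mathbf x]$ over admissible sequences. The sequence is fixed before the policy draws its random numbers. The *minimax regret* is $\rho^*=\inf_\pi\rho(\pi)$.

**Open-Loop Controls.** An *open-loop control* is a nonempty closed set $Q\subseteq\{\mathbf x\ge\mathbf 0:\mathbf{Ax}\le\mathbf c\}$ such that $\mathbf 0\le\hat{\mathbf x}\le\mathbf x\in Q$ implies $\hat{\mathbf x}\in Q$. It accepts as much of each request as keeps the sales in $Q$, so it is deterministic. This covers booking limits on arbitrary sets of products, and hence virtual nesting and fixed bid prices as modeled by Perakis and Roels.

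Given $\mathbf y\ge \mathbf 0$ with $\mathbf{Ay}\le\mathbf c$, the *partitioned* control imposes $\mathbf x\le\mathbf y$. The control *nested by itinerary* (Curry 1990) imposes $\sum_{j\ge k}x_j\le\sum_{j\ge k}y_j$ for every class $k$ of every itinerary.

We use one standard property of nesting. For each sequence and each itinerary, there is a $k\in\{1,\dots,n+1\}$ such that the revenue of the itinerary is at least

$$\sum_{j<k}r_jd_j+\sum_{j\ge k}r_jy_j. \tag{2}$$

Indeed, let $k$ be the smallest index whose limit is tight at the end, or $n+1$ if there is none. No class $j<k$ is ever refused. For $h\ge k$, subtracting the limit of index $h+1$ from the tight limit gives $\sum_{j=k}^h x_j\ge\sum_{j=k}^h y_j$. Summation by parts yields (2). In particular, nesting earns at least the partitioned revenue $\sum_j r_j\min\{y_j,d_j\}$.

**The Randomized Regret.** Perakis and Roels propose the following LP, in which the positive part and the minimum each stand for two linear constraints:

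$$\begin{aligned}
\tilde\rho=\min_{\mathbf p,\mathbf q,\mathbf y}\quad&\mathbf p'\mathbf c+\mathbf q'\mathbf 1\\
s.t.\quad&u_j\,\mathbf p'\mathbf A_j+q_j\ge r_j(u_j-y_j),&&\forall j,\\
&l_j\,\mathbf p'\mathbf A_j+q_j\ge r_j(l_j-y_j)^+,&&\forall j,\\
&q_j\ge-r_j\min\{l_j,y_j\},&&\forall j,\\
&\mathbf{Ay}\le\mathbf c,\quad \mathbf 0\le\mathbf y\le\mathbf u,\quad\mathbf p\ge\mathbf 0.
\end{aligned}\tag{3}$$

It is convenient to rewrite (3) as a game. A *plan* is a pair $\boldsymbol\xi=(\mathbf a,\mathbf t)$ in

$$\mathcal X=\{(\mathbf a,\mathbf t):\ \mathbf 0\le\mathbf a\le\mathbf l,\ \ \mathbf 0\le\mathbf t\le\mathbf w,\ \ \mathbf A(\mathbf a+\mathbf t)\le\mathbf c\}.$$

It assigns $a_j$ seats to sure demand and $t_j$ seats to uncertain demand. For $\boldsymbol\theta\in[0,1]^N$, define

$$d_j(\boldsymbol\theta)=l_j+\theta_jw_j,\qquad F(\boldsymbol\xi,\boldsymbol\theta)=\sum_j r_j(a_j+\theta_jt_j).$$

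We write $F_i$ for the part of this sum over $J_i$.

**Lemma 1.** *We have*

$$\tilde\rho=\min_{\boldsymbol\xi\in\mathcal X}\ \max_{\boldsymbol\theta\in[0,1]^N}\ \{H(\mathbf d(\boldsymbol\theta))-F(\boldsymbol\xi,\boldsymbol\theta)\}. \tag{4}$$

*An optimal $\mathbf y$ in (3), partitioned or nested by itinerary, has maximum regret $\rho(\mathbf y)\le\tilde\rho$.*

*Proof.* Among the plans with $\mathbf a+\mathbf t=\mathbf y$, the one with $\mathbf a=\min\{\mathbf y,\mathbf l\}$ maximizes $F$ for every $\boldsymbol\theta$. Fix this plan. In the inner problem, first choose the hindsight sales $\mathbf z$, and then the smallest $\boldsymbol\theta$ with $\mathbf z\le\mathbf d(\boldsymbol\theta)$. The inner problem becomes

$$\max\Big\{\sum_j\phi_j(z_j):\mathbf{Az}\le\mathbf c,\ \mathbf 0\le\mathbf z\le\mathbf u\Big\},\qquad \phi_j(z)=r_j\Big(z-a_j-\frac{t_j}{w_j}(z-l_j)^+\Big),$$

with $0/0=0$. Each $\phi_j$ is concave and piecewise linear. Its values at the breakpoints $u_j$, $l_j$, and $0$ are the three right-hand sides in (3). By LP duality, the maximum equals

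$$\min_{\mathbf p\ge\mathbf 0}\Big\{\mathbf p'\mathbf c+\sum_j\max_{z\in\{0,l_j,u_j\}}\big(\phi_j(z)-z\,\mathbf p'\mathbf A_j\big)\Big\}.$$

This proves (4). Under demand $\mathbf d(\boldsymbol\theta)$, the partitioned control sells $\min\{y_j,d_j(\boldsymbol\theta)\}\ge a_j+\theta_jt_j$ units of product $j$. By (2), nesting earns no less. □

## 4. Minimax Regret

We first give a lower bound that holds for every policy, and recall the solution for one itinerary. We then prove the network bound, estimate its constant, and show that it is tight.

### 4.1 A Lower Bound for All Policies

Fix $\boldsymbol\theta\in[0,1]^N$. For $\alpha\in(0,1)$, let $d^\alpha_j=u_j$ if $\theta_j>\alpha$, and $d^\alpha_j=l_j$ otherwise. Define

$$\Lambda(\boldsymbol\theta)=\int_0^1H(\mathbf d^\alpha)\,d\alpha-\max_{\boldsymbol\xi\in\mathcal X}F(\boldsymbol\xi,\boldsymbol\theta).$$

Let $\sigma(\boldsymbol\theta)$ be the sequence that offers all sure demand first, and then offers $w_j$ units of each product $j$ in decreasing order of $\theta_j$.

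**Lemma 2.** *Every policy has expected regret at least $\Lambda(\boldsymbol\theta)$ on some admissible prefix of $\sigma(\boldsymbol\theta)$. In particular, $\rho^*\ge\Lambda(\boldsymbol\theta)$.*

*Proof.* Let $a_j$ and $t_j$ be the expected sure and uncertain sales of the policy on $\sigma(\boldsymbol\theta)$. Then $\boldsymbol\xi=(\mathbf a,\mathbf t)\in\mathcal X$ by convexity. Each $\mathbf d^\alpha$ is the total demand of an admissible prefix. Because the policy is non-anticipating, its expected revenue on that prefix is $\mathbf r'\mathbf a+\sum_{j:\theta_j>\alpha}r_jt_j$. The average of this revenue over $\alpha$ is $F(\boldsymbol\xi,\boldsymbol\theta)$. □

### 4.2 A Single Itinerary

Suppose that itinerary $i$ is sold alone on a leg with $s$ seats. Let $\mathcal X_i(s)$, $\rho_i^*(s)$, and $\tilde\rho_i(s)$ denote the set of plans, the minimax regret, and the value of (3) for this instance. For $k=1,\dots,n+1$, let $\chi^k_j=1$ if $j\ge k$, and $\chi^k_j=0$ otherwise. Thus $\mathbf d(\boldsymbol\chi^k)$ puts class $k$ and all later classes at their upper bounds, and the others at their lower bounds.

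The next lemma restates the single-leg solution of Lan et al. (2008) and Perakis and Roels (2010). We include a proof because we use the policy later.

**Lemma 3.** *For every $s\ge0$,*

$$\rho^*_i(s)=\min_{\boldsymbol\xi\in\mathcal X_i(s)}\ \max_{1\le k\le n+1}\ \{V_i(s,\mathbf d(\boldsymbol\chi^k))-F_i(\boldsymbol\xi,\boldsymbol\chi^k)\}. \tag{5}$$

*Proof.* Offer the sure demand, and then the uncertain demand from class $n$ to class 1. The expected sales of any policy form a plan, and each $\mathbf d(\boldsymbol\chi^k)$ is the demand of a prefix. This proves "$\ge$".

Conversely, given a plan, accept $a_j$ of the sure units of class $j$, and submit all uncertain units to the nested limits built from $\mathbf t$. By (2), for some $k$ the revenue is at least $F_i(\boldsymbol\xi,\boldsymbol\chi^k)+\sum_{j<k}r_j(d_j-l_j)$. The hindsight revenue is at most $V_i(s,\mathbf d(\boldsymbol\chi^k))+\sum_{j<k}r_j(d_j-l_j)$. Subtracting proves "$\le$". □

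Define

$$\Gamma_i=\inf\{G\ge1:\ \tilde\rho_i(s)\le G\rho_i^*(s)\text{ for all }s\ge0\},\qquad\Gamma=\max_i\Gamma_i,$$

with $\inf\emptyset=\infty$. The number $\Gamma_i$ depends only on the fares and demand intervals of itinerary $i$. It does not change when all of these fares, or all of these intervals, are multiplied by a positive constant.

### 4.3 General Networks

**Theorem 1.** *Consider any network with interval demand, divisible requests, and $\Gamma<\infty$. Let $\mathbf y$ be optimal in (3), used either partitioned or nested by itinerary. Then*

$$\rho^*\le\rho(\mathbf y)\le\tilde\rho\le(2\Gamma+1)\rho^*.$$

*More precisely, there is a $\boldsymbol\theta\in[0,1]^N$ with $\tilde\rho\le(2\Gamma+1)\Lambda(\boldsymbol\theta)$.*

The proof separates the regret incurred within itineraries from the regret of allocating seats to the wrong itineraries. For $\mathbf m,\mathbf s\in\mathcal S$, define

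$$C(\mathbf m,\mathbf s)=\sum_{i:\,s_i<m_i}\big[V_i(m_i,\mathbf u)-V_i(s_i,\mathbf u)\big]-\sum_{i:\,s_i>m_i}\big[V_i(s_i,\mathbf l)-V_i(m_i,\mathbf l)\big].$$

By the monotonicity noted after (1), every $\mathbf d$ with $\mathbf l\le\mathbf d\le\mathbf u$ satisfies

$$\sum_i\big[V_i(m_i,\mathbf d)-V_i(s_i,\mathbf d)\big]\le C(\mathbf m,\mathbf s). \tag{6}$$

Equality holds if demand is at its upper bound on every itinerary with $s_i<m_i$, and at its lower bound on every itinerary with $s_i>m_i$.

**Lemma 4.** *There is an $\mathbf m\in\mathcal S$ such that, for all $\mathbf s\in\mathcal S$,*

$$\tilde\rho\le\sum_i\tilde\rho_i(s_i)+C(\mathbf m,\mathbf s).$$

*Proof.* The objective in (4) is continuous, linear in $\boldsymbol\xi$, and concave in $\boldsymbol\theta$. By the minimax theorem, there is a $\bar{\boldsymbol\theta}$ such that, with $\bar{\mathbf d}=\mathbf d(\bar{\boldsymbol\theta})$,

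$$\tilde\rho=H(\bar{\mathbf d})-\max_{\boldsymbol\xi\in\mathcal X}F(\boldsymbol\xi,\bar{\boldsymbol\theta}).$$

Let $\mathbf m$ attain the maximum in (1) for $\bar{\mathbf d}$. For $\mathbf s\in\mathcal S$, any plans chosen from the sets $\mathcal X_i(s_i)$ together form a plan in $\mathcal X$. Hence

$$\tilde\rho\le\sum_i\Big[V_i(s_i,\bar{\mathbf d})-\max_{\boldsymbol\xi\in\mathcal X_i(s_i)}F_i(\boldsymbol\xi,\bar{\boldsymbol\theta})\Big]+\sum_i\big[V_i(m_i,\bar{\mathbf d})-V_i(s_i,\bar{\mathbf d})\big].$$

The $i$th term of the first sum is at most $\tilde\rho_i(s_i)$, by (4) applied to itinerary $i$. The second sum is at most $C(\mathbf m,\mathbf s)$, by (6). □

The next lemma is the main step. It shows that one arrival sequence can inflict both kinds of regret on an adaptive seller. The difficulty is that the right sequence depends on the seller's allocation, which in turn responds to the sequence. We choose the two together, as an equilibrium.

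**Lemma 5.** *For every $\mathbf m\in\mathcal S$ and $\gamma\in(0,1/2)$, there are $\mathbf s\in\mathcal S$ and $\boldsymbol\theta\in[0,1]^N$ such that*

$$\Lambda(\boldsymbol\theta)\ge\gamma\sum_i\rho^*_i(s_i)+(1-2\gamma)\,C(\mathbf m,\mathbf s).$$

*Proof.* For $\boldsymbol\xi\in\mathcal X$, let $s_i(\boldsymbol\xi)=\sum_{j\in J_i}(a_j+t_j)$ and

$$g_{ik}(\boldsymbol\xi)=V_i\big(s_i(\boldsymbol\xi),\mathbf d(\boldsymbol\chi^k)\big)-F_i(\boldsymbol\xi,\boldsymbol\chi^k).$$

These functions are continuous. They are nonnegative, because the sales $a_j+\chi^k_jt_j$ are feasible in the problem defining $V_i$. By Lemma 3,

$$\max_k g_{ik}(\boldsymbol\xi)\ge\rho_i^*(s_i(\boldsymbol\xi)). \tag{7}$$

*Step 1: an auxiliary game.* For each itinerary $i$, take a number $\beta_i\in[0,1-\gamma]$ and a probability vector $\boldsymbol\mu_i$ on $\{1,\dots,|J_i|+1\}$. For its class $j$, set

$$\theta_j=\beta_i+\gamma\sum_{k\le j}\mu_{ik}\in[0,1]. \tag{8}$$

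Consider the game with the following $2I+1$ players.

- One player chooses $\boldsymbol\xi\in\mathcal X$ to maximize $F(\boldsymbol\xi,\boldsymbol\theta)$.
- For each $i$, one player chooses $\boldsymbol\mu_i$ to maximize $\sum_k\mu_{ik}\,g_{ik}(\boldsymbol\xi)$.
- For each $i$, one player chooses $\beta_i$ to maximize $\beta_i\,(m_i-s_i(\boldsymbol\xi))$.

The strategy sets are nonempty, compact, and convex. Each payoff is jointly continuous and is linear in the player's own variable. Such a game has a pure Nash equilibrium (Glicksberg 1952). Fix one, and write $s_i=s_i(\boldsymbol\xi)$, so that $\mathbf s\in\mathcal S$. The equilibrium conditions and (7) give:

(a) $F(\boldsymbol\xi,\boldsymbol\theta)=\max_{\hat{\boldsymbol\xi}\in\mathcal X}F(\hat{\boldsymbol\xi},\boldsymbol\theta)$;

(b) $\sum_k\mu_{ik}\,g_{ik}(\boldsymbol\xi)\ge\rho_i^*(s_i)$ for every $i$;

(c) $\beta_i=1-\gamma$ if $s_i<m_i$, and $\beta_i=0$ if $s_i>m_i$.

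*Step 2: splitting the lower bound.* By (8), $\theta_j$ is nondecreasing in $j$ within an itinerary. So on itinerary $i$, the indicator vector of $\{j:\theta_j>\alpha\}$ equals $\boldsymbol\chi^{k_i(\alpha)}$ for some index $k_i(\alpha)$. Moreover,

$$F(\boldsymbol\xi,\boldsymbol\theta)=\int_0^1\sum_iF_i(\boldsymbol\xi,\boldsymbol\chi^{k_i(\alpha)})\,d\alpha.$$

Use (a), and add and subtract $\sum_iV_i(s_i,\mathbf d^\alpha)$ under the integral. This gives

$$\Lambda(\boldsymbol\theta)=\sum_i\int_0^1g_{i,k_i(\alpha)}(\boldsymbol\xi)\,d\alpha+\int_0^1\Big[H(\mathbf d^\alpha)-\sum_iV_i(s_i,\mathbf d^\alpha)\Big]d\alpha. \tag{9}$$

All integrands are nonnegative, the last one by (1).

*Step 3: regret within itineraries.* By (8), $k_i(\alpha)=k$ whenever

$$\beta_i+\gamma\sum_{h<k}\mu_{ih}<\alpha<\beta_i+\gamma\sum_{h\le k}\mu_{ih}.$$

For fixed $i$, these intervals are disjoint and have lengths $\gamma\mu_{ik}$. By (b), the $i$th integral in the first sum of (9) is at least $\gamma\rho_i^*(s_i)$.

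*Step 4: regret between itineraries.* Let $\gamma<\alpha<1-\gamma$. By (c), an itinerary with $s_i<m_i$ has all $\theta_j\ge1-\gamma$, so its demand in $\mathbf d^\alpha$ is at the upper bound. An itinerary with $s_i>m_i$ has all $\theta_j\le\gamma$, so its demand is at the lower bound. Thus (6) holds with equality at $\mathbf d^\alpha$.

Since $H(\mathbf d^\alpha)\ge\sum_iV_i(m_i,\mathbf d^\alpha)$, the last integrand in (9) is at least $C(\mathbf m,\mathbf s)$ on an interval of length $1-2\gamma$. Together with Step 3, this proves the lemma. □

*Proof of Theorem 1.* Take $\mathbf m$ from Lemma 4. For any $G\ge1$, apply Lemma 5 with $\gamma=G/(2G+1)$, so that $1-2\gamma=1/(2G+1)$. We obtain

$$(2G+1)\Lambda(\boldsymbol\theta)\ \ge\ G\sum_i\rho^*_i(s_i)+C(\mathbf m,\mathbf s)\ \ge\ \tilde\rho-\sum_i\big[\tilde\rho_i(s_i)-G\rho^*_i(s_i)\big]. \tag{10}$$

For $G=\Gamma$, no term of the last sum is positive. Hence $\tilde\rho\le(2\Gamma+1)\Lambda(\boldsymbol\theta)$. Lemmas 1 and 2 complete the proof. □

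The equilibrium and the number $\Gamma$ appear only in the analysis; the seller just solves (3). By Lemma 2, the guarantee holds even against a seller who is told the sequence $\sigma(\boldsymbol\theta)$ and is ignorant only of where it stops.

**Indivisible Requests.** Suppose that $\mathbf A$ is totally unimodular, as for hotel stays or single-hub networks. Suppose also that $\mathbf c,\mathbf l,\mathbf u$ are integral and that each request is for one indivisible unit. Then Theorem 1 holds with randomized booking limits and the same $\Gamma$.

Indeed, $H(\mathbf d)$ is attained at an integral point, and Lemma 2 is unchanged when its batches are split into unit requests. Moreover, $\mathbf y$ is a convex combination of capacity-feasible integral vectors between $\lfloor\mathbf y\rfloor$ and $\lceil\mathbf y\rceil$. Draw one of them, with the weights of this combination, and use it as partitioned limits. For integral $d_j$, the function $\min\{\cdot,d_j\}$ is linear on $[\lfloor y_j\rfloor,\lceil y_j\rceil]$, so the expected sales are still $\min\{y_j,d_j\}$.

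### 4.4 Bounding the Single-Itinerary Ratio

Fix an itinerary, and let $W=\sum_{j\in J_i}w_j$. If $W=0$, then $\tilde\rho_i\equiv0$ and $\Gamma_i=1$. Otherwise, let $\bar r$ and $\underline r$ be the highest and lowest fares among the classes with $w_j>0$. Among the $W$ uncertain units, let $T(b)$ be the total fare of the $b$ most expensive, and $B(b)$ that of the $b$ cheapest. Finally, let

$$\Delta=\min_\tau\frac1W\sum_{j\in J_i}w_j|r_j-\tau|$$

be the mean absolute deviation of their fares from the median.

**Proposition 1.** *If $\bar r>\underline r$, then, whatever the lower bounds $\mathbf l$,*

$$\Gamma_i\ \le\ 1+\frac{\bar r}{\underline r}\ \sup_{0<b<W}\frac{(1-b/W)\,T(b)}{T(b)-B(b)}\ \le\ 1+\frac{\bar r^{\,2}}{2\,\underline r\,\Delta}. \tag{11}$$

*Proof.* Fix $s$, and write $\rho=\rho_i^*(s)$. Let $(\mathbf a,\mathbf t)$ be optimal in (5), and let $\pi$ be the corresponding policy from Lemma 3. It has $b=s-\sum_ja_j$ seats left for uncertain demand. Its regret is at most $\rho$, so

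$$V_i(s,\mathbf l+\mathbf v)\le\rho+\mathbf r'\mathbf a+V_i(b,\mathbf v)\qquad\text{for all }\mathbf 0\le\mathbf v\le\mathbf w.$$

Let $f=\min\{1,b/W\}$, and use the plan $(\mathbf a,f\mathbf w)$ in (4). At demand $\mathbf l+\mathbf v$, its value $F_i$ is $\mathbf r'\mathbf a+f\,\mathbf r'\mathbf v\ge\mathbf r'\mathbf a+fV_i(b,\mathbf v)$. If $b=0$ or $b\ge W$, it follows that $\tilde\rho_i(s)\le\rho$. Otherwise,

$$\tilde\rho_i(s)\le\rho+(1-b/W)\,T(b). \tag{12}$$

For $0<b<W$, offer $\pi$ the sure demand and then the $b$ cheapest uncertain units. Let $\lambda$ be the total fare of those uncertain units that it refuses. The sequence may stop here, so $\lambda\le\rho$. At most $\lambda/\underline r$ seats are still empty. Now offer the remaining uncertain units. The hindsight revenue is at least $\mathbf r'\mathbf a+T(b)$, while $\pi$ earns at most $\mathbf r'\mathbf a+B(b)-\lambda+\bar r\lambda/\underline r$. Therefore $\rho\ge T(b)-B(b)-(\bar r/\underline r-1)\rho$, that is,

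$$\rho\ge(\underline r/\bar r)\,\big(T(b)-B(b)\big). \tag{13}$$

The function $T-B$ is concave, vanishes at $0$ and $W$, and equals $W\Delta>0$ at $W/2$. So $T(b)-B(b)\ge2\Delta\min\{b,W-b\}>0$. The first bound in (11) follows from (12) and (13). The second follows because $(1-b/W)T(b)\le\bar r\min\{b,W-b\}$. □

Only fare ratios within an itinerary enter (11). Fares may differ arbitrarily between itineraries.

A few unfavorable itineraries do not destroy the guarantee. Inequality (12) does not require $\bar r>\underline r$, and it gives $\tilde\rho_i(s)\le\rho_i^*(s)+\bar r_iW_i/4$, where the subscript identifies the itinerary. By (10), every network and every $G\ge1$ therefore satisfy

$$\tilde\rho\le(2G+1)\rho^*+\frac14\sum_{i:\,\Gamma_i>G}\bar r_iW_i .$$

### 4.5 Tightness

A policy *divides capacity in advance* if it chooses some $\mathbf s\in\mathcal S$ before the first request, possibly at random, and never sells more than $s_i$ seats on itinerary $i$. This class includes all partitioned limits and all limits nested by itinerary.

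**Theorem 2.** *For every $G\ge16/3$, there is a network with two itineraries, $\Gamma\le G$, and $\rho^*>0$, on which every policy that divides capacity in advance has maximum regret at least $(2G-5)\rho^*$.*

*Proof.* Choose $\epsilon\in(0,1/4]$ with $\epsilon(1-\epsilon)=1/G$. The two itineraries share a leg of capacity 1, and any other legs have ample capacity. Let $\mathbf l=\mathbf 0$. Itinerary 1 has fares $(1,1-\epsilon)$ and upper bounds $(3/4,1/4)$. Itinerary 2 has fares $(1,\epsilon)$ and upper bounds $(1,1/4)$. Thus $W_1=1$ and $W_2=5/4$.

We first check that $\Gamma\le G$. For $s\ge W_i$ we have $\tilde\rho_i(s)=0$. For $s\le W_i$, put $\psi_i(s)=\min\{s,1/4,W_i-s\}$. Since $\mathbf l=\mathbf 0$, inequality (13) applies with $b=s$, and it gives $\rho^*_i(s)\ge\epsilon(1-\epsilon)\psi_i(s)$ for both itineraries. It remains to show that $\tilde\rho_i(s)\le\psi_i(s)$, which we do by choosing plans in (4).

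- For itinerary 1, the plan $\mathbf t=s\mathbf w$ gives $\tilde\rho_1(s)\le s(1-s)\le\psi_1(s)$.
- For itinerary 2 and $s\le1$, take $\mathbf t=(s,0)$. Against hindsight sales $\mathbf z$, the objective is at most $(1-s)z_1+\epsilon z_2\le s\max\{1-s,\epsilon\}\le\psi_2(s)$.
- For itinerary 2 and $1\le s\le5/4$, the plan $\mathbf t=(1,s-1)$ gives $\tilde\rho_2(s)\le\epsilon(5/4-s)\le\psi_2(s)$.

Next, consider the policy that refuses the fare $\epsilon$ and accepts everything else while seats remain. If the shared leg does not fill, it loses at most $\epsilon/4$. If the leg fills, it earns at least $1-\epsilon/4$, while $H\le1$. Hence $\rho^*\le\epsilon/4$.

Finally, an advance division gives one of the itineraries at most $1/2$ seat in expectation. Offer one unit of demand on that itinerary only, at fares of at least $1-\epsilon$. The regret is at least $(1-\epsilon)/2$. In particular $\tilde\rho>0$, so $\rho^*>0$ by Theorem 1. The ratio is at least

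$$\frac{2(1-\epsilon)}{\epsilon}=2G-2-\frac{2}{1-\epsilon}\ge2G-5.\qquad\square$$

So the coefficient 2 in Theorem 1 is exact. Even an exact optimization over limits nested by itinerary, which Perakis and Roels formulate as an exponentially large LP, would improve the worst-case factor by at most an additive 6.

## 5. Arbitrary Fare Structures

When an itinerary has a single fare class, $\Gamma$ can be infinite. In this section we make no assumption on the fare classes. We assume instead that $\mathbf A$ is a 0–1 matrix with between 1 and $L$ ones per column, and we let $R=\max_jr_j/\min_jr_j$. In a *hub-and-spoke* network, each product uses at most one inbound leg and at most one outbound leg, so we may take $L=2$.

### 5.1 Reserved Seats and a Common Pool

For $\mathbf 0\le\mathbf a\le\mathbf l$ with $\mathbf{Aa}\le\mathbf c$, define the open-loop control

$$Q_{\mathbf a}=\{\mathbf x\ge\mathbf 0:\ \mathbf A\max\{\mathbf x,\mathbf a\}\le\mathbf c\}.$$

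It reserves $a_j$ seats for product $j$ and sells the rest first-come, first-served.

**Proposition 2.** *There is an $\mathbf a$ such that $\rho(Q_{\mathbf a})\le LR\,\rho^*$.*

*Proof.* Replacing each decision of a policy by its expectation preserves feasibility and regret. The deterministic policies form a compact set in the product topology, on which the maximum regret is lower semicontinuous. So some deterministic policy $\pi$ attains $\rho^*$. Let $\mathbf a$ be its sales when it is offered $\mathbf l$ in a fixed order.

Run $Q_{\mathbf a}$ on any admissible sequence, with demand $\mathbf d$ and final sales $\mathbf x$. Then $\mathbf x\ge\mathbf a$, and every product with $x_j<d_j$ uses a resource that $\mathbf x$ exhausts.

Now offer $\pi$ three batches: $\mathbf l$ in the same fixed order, then $(\mathbf x-\mathbf l)^+$, and then $\mathbf d-\max\{\mathbf x,\mathbf l\}$. Its sales $\mathbf v$ from the first two batches satisfy $\mathbf v\le\mathbf a+(\mathbf x-\mathbf l)^+\le\mathbf x$. The sequence may stop there, so $\mathbf r'(\mathbf x-\mathbf v)\le\rho^*$.

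Let $\mathbf z$ be its sales from the third batch. Each of these uses a resource exhausted by $\mathbf x$. Summing over those resources $k$ gives

$$\mathbf 1'\mathbf z\le\sum_k(\mathbf{Az})_k\le\sum_k\big(\mathbf A(\mathbf x-\mathbf v)\big)_k\le L\,\mathbf 1'(\mathbf x-\mathbf v).$$

Thus $\mathbf r'\mathbf z\le LR\,\mathbf r'(\mathbf x-\mathbf v)$, and

$$H(\mathbf d)-\mathbf r'\mathbf x\le\rho^*+\mathbf r'\mathbf z-\mathbf r'(\mathbf x-\mathbf v)\le\rho^*+(LR-1)\rho^*.\qquad\square$$

This is an existence result. The control is explicit when $\mathbf l=\mathbf 0$, since then $\mathbf a=\mathbf 0$.

### 5.2 Limits of Open-Loop and Polynomial-Time Policies

Both lower bounds use the same hub-and-spoke network, with $\mathbf l=\mathbf 0$. Take a graph without isolated vertices. Each vertex $v$ is an inbound leg with capacity $2\deg(v)$, and each edge $e$ is an outbound leg with capacity 2. For each endpoint $v$ of $e$, an *incidence product* $(v,e)$ uses these two legs and has demand in $[0,2]$. All incidence products have the same fare.

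To *screen* incidence requests, pass them in order of arrival until two units have been passed on their edge. A passed unit counts toward these two whether or not it is then sold. The total quantity passed is an upper bound on the incidence sales of any feasible solution.

Call $v$ *hot* if more than $2\deg(v)-1$ units have been passed at $v$. A hot vertex has received more than one unit from each of its edges. Hence the hot vertices always form an independent set.

**Proposition 3.** *For every $R>1$ and $\eta>0$, there is a hub-and-spoke network with fares $1$ and $R$, one class per itinerary, and $\rho^*>0$, on which every open-loop control $Q$ satisfies $\rho(Q)\ge(R-1-\eta)\rho^*$.*

*Proof.* Take a complete $n$-ary tree of depth $h\ge2$, with $\delta=hR/n<1$. The vertices of the graph are the non-root nodes. Two of them are adjacent unless they are siblings or one is an ancestor of the other. No vertex is isolated. Call the children of a node a *family*. Every other member of an independent set is a sibling or an ancestor of its deepest member. So an independent set meets at most $h$ families, and it meets at most one family more than once.

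Give the incidence products fare 1. For each family, add an outbound leg of capacity 1. For each vertex $v$, add a *premium* product with fare $R$ and demand in $[0,1]$, which uses $v$ and the leg of its family.

*An adaptive policy.* Screen the incidence requests. In each family, *guard* the first vertex that becomes hot, by refusing its passed units beyond the first $2\deg(v)-1$. Accept all other passed units, and all premium requests, as far as capacity allows.

The hindsight revenue is at most the quantity passed plus, for each family, $R$ times the smaller of 1 and its premium demand. We compare the policy with this bound. Guarding costs at most $h$ in total. An inbound leg can force a refusal only at a hot, unguarded vertex, and all such vertices lie in one family. In that family, at most $R$ is lost on premium demand. At most one passed unit is lost there for lack of capacity, because the family sells at most one premium unit. Hence $\rho^*\le h+R+1$.

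*Open-loop controls.* We show that $\rho(Q)\ge h(R-1)(1-\delta)$, and we may assume that $\rho(Q)\le hR$. We construct a path $v_0,v_1,\dots,v_h$ from the root, and vectors $\mathbf x^g\in Q$ with $\mathbf x^g\le\mathbf u$. The vector $\mathbf x^g$ uses only incidence products at $v_1,\dots,v_g$, and it leaves at most $\delta$ seats empty on each of these legs. Start with $\mathbf x^0=\mathbf 0$.

Given $\mathbf x^{g-1}$, offer it as demand. The control accepts all of it, because $Q$ is closed downward. Then offer the full incidence demand at all $n$ children of $v_{g-1}$. The vertices involved are pairwise nonadjacent, so the whole demand fits in hindsight. The control therefore refuses at most $hR$ units, and at some child $v_g$ it refuses at most $\delta$. Deleting the sales at the other children gives $\mathbf x^g\in Q$.

Finally, offer $\mathbf x^h$, followed by one premium unit at each of $v_1,\dots,v_h$. These vertices belong to different families. At each of them, hindsight can replace at least $1-\delta$ units of fare 1 by premium units. This proves the claim.

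Proposition 2 now implies $\rho^*>0$. The ratio is at least $h(R-1)(1-\delta)/(h+R+1)$. Take $h$ large, and then $n$ large. □

By Propositions 2 and 3, the worst-case cost of open-loop control on hub-and-spoke networks is a factor between $R-1$ and $2R$. The next result shows that adaptive policies cannot always capture this gain efficiently. A *polynomial-time policy* is one algorithm that answers each request in time polynomial in the size of the instance and the history.

**Proposition 4.** *Unless P = NP, there is no constant $M$ and deterministic polynomial-time policy whose maximum regret is at most $M\rho^*$ on all hub-and-spoke networks with two distinct fares and one class per itinerary.*

*Proof.* For every $\epsilon>0$, it is NP-hard to approximate the independence number $\kappa$ of an $n$-vertex graph within $n^{1-\epsilon}$ (Zuckerman 2007). Isolated vertices can be removed and counted separately. Build the network above, and give the incidence products fare $R=\lceil\sqrt n\,\rceil+1$. On each inbound leg, add a local product with fare 1 and demand in $[0,1]$.

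Refusing all local demand and accepting all passed units has regret at most $n$. Accepting all local demand, and at most $2\deg(v)-1$ passed units at each $v$, loses at most $R$ per hot vertex. Hence $\rho^*\le\min\{n,R\kappa\}$.

Offer the supposed policy one unit of each local product, and let $b$ be the total quantity it refuses. We can compute $b$ in polynomial time. If the sequence stops, the regret is $b$, so $b\le MR\kappa$. If it continues with the full incidence demand at a maximum independent set, the regret is at least $(R-1)(\kappa-b)$. This is at most $Mn$, so $\kappa\le b+M\sqrt n$.

Thus $\hat\kappa=\max\{1,b/(MR)\}$ satisfies $\hat\kappa\le\kappa\le M(R+\sqrt n)\hat\kappa$. It approximates $\kappa$ within $O(\sqrt n)$, which implies P = NP. □

## 6. Numerical Examples

Table 1 evaluates the first bound in (11) for three fare structures. The last two are those of the single-leg examples of Perakis and Roels, taken from Talluri and van Ryzin (2004). Their interval widths are proportional to the standard deviations of demand. Between consecutive breakpoints of $T$ and $B$, the expression to be maximized is a quadratic divided by a linear function, so the supremum is elementary to compute. All bounds are rounded up.

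*Table 1: Guarantees from Theorem 1 and Proposition 1.*

| Fares | Relative widths | Supremum in (11) | Bound on $\Gamma_i$ | Bound on $\tilde\rho/\rho^*$ |
|---|---|---|---|---|
| 2, 1 | 1, 1 | 2 | 5 | 11 |
| 1050, 567, 534, 520 | 5.8, 15.0, 13.2, 11.3 | 2.210 | 5.47 | 11.94 |
| 1050, 950, 699, 520 | 5.8, 15.0, 13.2, 11.3 | 1.982 | 5.01 | 11.02 |

Suppose that each itinerary has one of these structures, with its own scale of fares, its own scale of widths, and arbitrary lower bounds. Then the booking limits from (3) have at most 12 times the minimax regret, on any network and for any capacities. This is a worst-case guarantee. For a given instance, any choice of $\boldsymbol\theta$ gives a lower bound $\Lambda(\boldsymbol\theta)$ on $\rho^*$ from at most $N+2$ LPs, which may certify a smaller ratio.

## 7. Conclusions

Under interval demand and divisible requests, the randomized regret LP approximates the adaptive minimax regret within a factor $2\Gamma+1$, and its booking limits achieve that factor. The constant is determined by the fare classes of individual itineraries, and it is finite when each has uncertain demand at two or more distinct fares. It is tight up to an additive constant for controls that divide capacity in advance. With one class per itinerary and unrestricted fares, no constant factor is possible for deterministic open-loop controls or, unless P = NP, for deterministic polynomial-time policies.

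Two questions remain open. Controls that pool capacity across itineraries escape Theorem 2, and they may admit a guarantee that grows more slowly than $\Gamma$. In addition, Lemma 5 varies the demands of different itineraries freely, so polyhedral uncertainty sets that link itineraries will need a different argument.
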